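# What Stochastic Gradient Descent Learns from Its Noise: An Exponential Hierarchy Beyond Gradient Flow and Langevin Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** At small learning rates, online stochastic gradient descent (SGD) is usually analysed through gradient flow, which keeps the mean of the stochastic gradient, or through anisotropic Langevin dynamics, which also keeps its covariance. We determine what each moment contributes under the square loss. When some weights move much more slowly than others, the $p$-th moment of the gradient of the fast weights exerts an explicit force of order $\eta^{p-1}$ on the slow ones, where $\eta$ is the learning rate. For every $p\ge2$ we give a noiseless regression task that a two-unit network learns by SGD in polynomial time, at every sufficiently small inverse-polynomial learning rate. Any procedure that sees only the first $p-1$ gradient moments, even with exponentially small errors, needs exponential time on any architecture. Thus SGD noise can be exponentially beneficial online, and the Langevin model can miss the benefit entirely. Finally, we prove that the tasks learnable, on a suitable network, by all dynamics matching $p$ moments of SGD are exactly those learnable by statistical queries of degree $p$ in the label.

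## 1 Introduction

An SGD update is the population gradient plus noise. A central question about implicit bias is whether this noise affects what a network learns. For online training, Vyas et al. (2024) proposed that it does not. Their *Golden Path hypothesis* holds that SGD takes noisy steps along the path of gradient descent, and that removing the noise does not hurt the population loss.

Corlouer et al. (2026) examined this question in deep linear networks, using a Langevin model with the state-dependent covariance of SGD. They found that the noise signals the progress of feature learning while leaving the sequence of features unchanged. They asked under which conditions the Golden Path hypothesis holds, and what happens in nonlinear networks.

Two simplifications are at stake: replacing SGD by Langevin dynamics, and replacing Langevin dynamics by gradient flow. Both are accurate on bounded time intervals as the learning rate tends to zero. We show that both can fail exponentially as accounts of what is learned in polynomial time. Keeping any fixed number of additional moments does not repair them.

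### 1.1 Contributions

1. **The force exerted by each noise moment.** For smooth networks with fast and slow weights, we derive the drift of the slow weights to any order in $\eta$, with polynomial error bounds (Section 3). The analysis is of discrete SGD.

2. **An exponential failure of the Golden Path.** On a sum of two sinusoids, SGD drives the population loss to nearly zero in polynomial time. Gradient flow from the same initialization makes no progress for exponential time (Theorem 4.1). All weights are trained simultaneously, with one constant learning rate and fresh samples.

3. **No finite number of moments is enough.** There is an exponential separation between $p-1$ and $p$ moments for every $p\ge2$ (Theorems 4.1 and 4.2). The case $p=2$ separates anisotropic from isotropic Langevin dynamics. The case $p=3$ separates SGD from anisotropic Langevin dynamics.

4. **An exact characterization.** Matching $p$ moments gives exactly the learning power of statistical queries of degree $p$ in the label, up to polynomial factors (Theorem 5.1).

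### 1.2 Related work

#### 1.2.1 Implicit biases of SGD noise

Paquette et al. (2022) show that noise gives no benefit for high-dimensional convex quadratics. Vyas et al. (2024) state their hypothesis for natural tasks, and note toy exceptions in which noise escapes a sharp minimum. Zhao et al. (2026) give a separation in the direction opposite to ours, where gradient flow succeeds and SGD fails.

Noise-induced drift along a manifold of minimizers is well studied (Katzenberger, 1991; Blanc et al., 2020; Li, Wang and Arora, 2022). HaoChen et al. (2021) show that state-dependent and isotropic noise can select different interpolators. That drift is governed by the covariance, and is the analogue of our term $p=2$.

#### 1.2.2 Continuous models and the steady state of SGD

Li, Tai and E (2019) and Li, Malladi and Arora (2021) study the validity of diffusion models of SGD. Dieuleveut et al. (2020) expand its stationary bias in the learning rate. We use the classical method of correctors that solve a Poisson equation (Benveniste et al., 1990). Solving that equation on Taylor polynomials gives all orders with polynomial constants.

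#### 1.2.3 SGD and statistical queries

Abbe and Sandon (2020) and Abbe et al. (2021) show that SGD on engineered models can simulate sample-based algorithms, and hence beat statistical queries. Those models decode individual updates, so a single step must change their internal state appreciably. Our networks and their smoothness bounds are fixed before $\eta$ is chosen. We borrow from these works the idea of storing query answers in saturated weights.

Powers of the label can enter the update through batch reuse (Dandi et al., 2024; Lee et al., 2024), or through alternating layer updates with a large step (Tsiolis et al., 2025). We use neither. Barzilai and Shamir (2026) prove that SGD with the correlation loss fails on periodic targets. Our mechanism relies on an interaction between units that the correlation loss lacks. Our lower bound adapts arguments of Shamir (2018) and Abbe and Boix-Adserà (2022).

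## 2 Preliminaries

### 2.1 Online SGD update

Data are pairs $(x,y)$ with $|y|\le2$. The loss is $\ell(\theta)=\frac12(y-f(\theta;x))^2$, and $L=\mathbb E\ell$. Fix an integer $p\ge2$ and split the parameters as $\theta=(w,v)$. With a fresh sample at each step, SGD is

$$w_{t+1}=w_t-\eta\nabla_w\ell,\qquad v_{t+1}=v_t-\gamma\nabla_v\ell,\qquad \gamma:=\eta^{p+1}.\tag{1}$$

Suppose that $f$ depends on $v$ only through $v/\|v\|$, as in Section 4. Then (1) with $\|v_0\|=1$ is, after rescaling $v$, ordinary SGD with the single learning rate $\eta$ and $\|v_0\|=\eta^{-p/2}$.

Throughout, $B\ge2$ bounds the dimension and smoothness of the problem. The letter $C$ denotes constants depending only on $p$ and, in Section 4, on the fixed constants $\varepsilon,C_0$. Both $X=O(Y)$ and $X\lesssim Y$ mean $\|X\|\le B^CY$.

### 2.2 Models of SGD

Let $M_j(\theta)=\mathbb E[(-\nabla_w\ell)^{\otimes j}]$, so that $M_1=-\nabla_wL$. Write $\mathbb E_t$ for expectation given the past.

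An **order-$p$ model** is an adapted process $w_{t+1}=w_t+\eta\xi_t$, $v_{t+1}=v_t+\gamma\zeta_t$ such that

$$\|\mathbb E_t\zeta_t+\nabla_vL(\theta_t)\|\le\eta^p,\qquad \|\mathbb E_t\xi_t^{\otimes j}-M_j(\theta_t)\|\le\eta^p\quad(1\le j\le p),$$

and $\mathbb E_t\|(\xi_t,\zeta_t)\|^{12p+12}\le B^{12p+12}$.

Given this moment bound, SGD is an order-$p$ model for every $p$. **Anisotropic Langevin dynamics** replaces the stochastic gradient by a Gaussian with the same mean and covariance. It is the Euler–Maruyama scheme, with time step $\eta$, for the stochastic differential equation (SDE) of Corlouer et al. (2026). It is an order-2 model.

### 2.3 Statistical queries of bounded degree

A **degree-$p$ query** is a function $Q(x,y)$ that is a polynomial of degree at most $p$ in $y$, with arbitrary dependence on $x$. Each entry of the $p$-th moment of $\nabla\ell$ is the expectation of such a query. So is each of its derivatives in $\theta$.

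A **threshold query** with tolerance $\tau\le1$ submits $Q$ with $|Q|\le1$ and receives $\operatorname{sign}(\mathbb EQ-\vartheta)$ for some $\vartheta\in[-\tau,\tau]$. By bisection, this is equivalent to the statistical query oracle of Kearns (1998), up to constant factors in $\tau$ and a logarithmic factor in the number of queries.

### 2.4 Assumptions

In Section 3 we assume that there is a map $w^*(v)$, defined for all $v$, with the following properties.

- **(A1) Smoothness.** There are at most $B$ parameters. On the tube $\|w-w^*(v)\|\le1$, the functions $w^*,L,M_1,\dots,M_p$ and their derivatives up to order $3p+2$ are bounded by $B$.
- **(A2) Stable fast weights.** At $(w^*(v),v)$ we have $\|\nabla_wL\|\le\eta^p$ and $\nabla_w^2L\succeq I/B$.

The conditions defining an order-$p$ model are needed only while $\theta_t$ is in this tube. We verify (A1) and (A2) for every network we construct.

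## 3 The force exerted by SGD noise

The slow weights feel the gradient averaged over the fluctuations of the fast weights. We first construct this average.

Fix $v$ and put $h=w-w^*(v)$. Let $\mathcal P$ be the space of polynomials in $h$ of degree at most $3p$, and $\mathcal P_0$ the subspace vanishing at $0$. Let $[F]\in\mathcal P$ denote the Taylor polynomial of a function $F(w)$. Define

$$Aq=\sum_{j=1}^p\frac{\eta^{j-1}}{j!}\big[\langle M_j,\nabla^jq\rangle\big].$$

**Proposition 3.1 (Contribution of each moment).** *Assume (A1), (A2) and $\eta\le B^{-C}$. For every smooth $F$ there are a unique number $\Lambda(F)$ and a unique $q\in\mathcal P_0$ such that*

$$[F]=\Lambda(F)-Aq.\tag{2}$$

*If $[F]=O(1)$, then $q=O(1)$ and $\Lambda(F)=F(w^*)+O(\eta)$.*

*Let $M_1^0,\dots,M_p^0$ be a second family of tensor fields obeying the bounds in (A1). Suppose $M_1^0=-\nabla L^0$, with $\nabla L^0(w^*)=0$ and $\nabla^2L^0(w^*)\succeq I/B$. Let $\Lambda^0$ be the corresponding functional, and let $q_F\in\mathcal P_0$ solve*

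$$[\nabla L^0\cdot\nabla q_F]=[F]-F(w^*).$$

*Then, with $\delta_j=\|[M_j-M_j^0]\|$ and $[F]=O(1)$,*

$$\boxed{\;\Lambda(F)-\Lambda^0(F)=\sum_{j=1}^p\eta^{j-1}\Big(\tfrac1{j!}\big\langle (M_j-M_j^0)(w^*),\nabla^jq_F(0)\big\rangle+O(\eta\delta_j)\Big).\;}\tag{3}$$

Write $\Lambda_v$ to display the dependence on $v$, and define the **slow drift**

$$\mu(v)=-\Lambda_v\big(\nabla_vL(\cdot,v)\big).$$

**Theorem 3.2 (Slow dynamics).** *Assume (A1), (A2), $\eta\le B^{-C}$ and $T\le\eta^{-2p-1/2}$. Let $R(v)$ have first and second derivatives bounded by $B$. For any order-$p$ model with $w_0=w^*(v_0)$, with probability at least $1-\eta^{1/2}$, all $t\le T$ satisfy $\|w_t-w^*(v_t)\|\le\eta^{1/3}$ and*

$$\boxed{\;R(v_t)=R(v_0)+\gamma\sum_{s<t}\nabla R(v_s)\cdot\mu(v_s)+O(\eta^{1/2}).\;}\tag{4}$$

Both results are proved in Appendix A.

To leading order, $\mu$ is the negative population gradient, in agreement with the Golden Path. By (3), a feature of the data that first appears in the $p$-th moment adds a force of order $\eta^{p-1}$. This force is polynomially small, whereas the population gradient on a plateau can be exponentially small.

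## 4 Each noise moment gives an exponential speed-up

Let $x\sim\mathcal N(0,I_d)$ and let $u$ be an unknown unit vector. The labels are $y=\varphi_p(u\cdot x)$, where

$$\varphi_p(z)=\cos(\omega z)+\sin(\omega'z),\qquad \omega=\sqrt d,\qquad\omega'=(p-1)\omega+1.$$

For $j<p$, the power $\varphi_p^j$ is a constant plus rapid oscillations. The power $\varphi_p^p$ also contains a slow beat, proportional to $\sin z$.

The student is a two-layer linear network in parallel with one neuron:

$$f(x)=W_2(W_1\cdot x+2)-2+\varepsilon\,\hat v\cdot x+\varphi_p(\hat v\cdot x),\qquad\hat v=v/\|v\|.\tag{5}$$

Here $\varepsilon$ is a constant and $w=(W_1,W_2)\in\mathbb R^d\times\mathbb R$. We draw $v_0$ uniformly from the unit sphere and set $W_1=-\varepsilon v_0$ and $W_2=1$. The initial loss is close to $1$, and the zero predictor has loss close to $1/2$.

**Theorem 4.1 (Learning from the $p$-th moment).** *For each $p\ge2$ there is a nonzero even rational function $J_p$ with the following property. Fix $\varepsilon$ with $\varepsilon J_p(\varepsilon)<0$, and let $B=d^{C_0}$ for a sufficiently large constant $C_0$. Let $d$ be large and*

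$$e^{-d/(32p)}\le\eta\le d^{-C}.$$

1. *SGD, and every other order-$p$ model, satisfies $L(\theta_T)\le\eta^{1/5}$ at step $T=\lfloor\eta^{-2p-1/2}\rfloor$, with probability at least $1-3\eta^{1/2}$.*
2. *With probability at least $1-2e^{-d/32}$, population gradient descent from the same initialization has $L\ge0.99$ for $e^{d/4}$ steps. The same holds for gradient flow up to time $e^{d/4}$.*

For all but finitely many $\varepsilon$, one of $\pm\varepsilon$ meets the sign condition. For example,

$$J_2(\varepsilon)=-\frac4{10+\varepsilon^2},\qquad J_3(\varepsilon)=\frac2{30+3\varepsilon^2},$$

so one may take $\varepsilon=1$ for $p=2$ and $\varepsilon=-1$ for $p=3$. Choosing $\eta=d^{-K}$ for any large constant $K$ gives polynomial time and sample complexity.

The proof is in Appendix B. The linear branch has essentially no part of the target to fit, but gradient noise keeps its weights fluctuating. Because the two layers multiply, their fluctuations bias the mean end-to-end map along $u$. The slow neuron turns towards $u$ in response. The population gradient takes over once the neuron is nearly aligned.

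No change of architecture or schedule compensates for the missing moment.

**Theorem 4.2 (Fewer moments do not suffice).** *Let $u$ be uniform on the sphere. Consider any procedure that makes $N$ adaptive queries*

$$Q=\sum_{j=0}^{p-1}y^jG_j(x),\qquad \sum_j\mathbb EG_j^2\le1,$$

*receives each $\mathbb EQ$ with an independent $\mathcal N(0,\tau^2)$ error, and outputs a predictor. The probability that this predictor has loss at most $0.49$ is at most*

$$C\big(1+\sqrt N/\tau\big)e^{-d/32}.$$

The proof is in Appendix C. The bound is exponentially small even for $N=e^{d/100}$ and $\tau=e^{-d/100}$.

It therefore covers any scheme computed at this precision from the first $p-1$ gradient moments and their derivatives. The network may be arbitrary, provided that its size and the $L^2$ norms of the resulting $G_j$ are subexponential. For $p\ge3$ this includes Euler–Maruyama simulations of the SDE with any time step. The two theorems give the following running times.

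| Target | Gradient descent, isotropic Langevin | Anisotropic Langevin | SGD |
|---|---|---|---|
| $\varphi_2$ | exponential | polynomial | polynomial |
| $\varphi_p$, $p\ge3$ | exponential | exponential | polynomial |

Finite precision does not create the gap, since the positive result tolerates moment errors as large as $\eta^p$.

## 5 The learning power of order-$p$ models

The force in Section 4 detects one particular statistic. We now show that the noise force can implement any adaptive sequence of degree-$p$ queries.

Call a network **$B$-regular** if it has at most $B$ parameters, and its output and parameter derivatives up to order $3p+3$ are bounded by $B$ everywhere. In this section networks may use fresh independent randomness with each sample, as in dropout. The loss averages over that randomness.

**Theorem 5.1 (Equivalence with degree-$p$ queries).** *Fix $p\ge2$.*

1. *Let an algorithm make $N$ threshold queries of degree $p$ with tolerance $\tau$, and output a predictor $\hat f$ with $|\hat f|\le2$. For $\iota\in(0,\frac12)$ there is a randomly generated $B_1$-regular network, with $B_1=\mathrm{poly}(N,1/\tau,1/\iota)$, that depends on neither the data law nor $\eta$ and has the following property.*

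   *For every $B\ge B_1^C$ and $\eta\le B^{-C}$ there is $T\le\eta^{-2p-1/2}$ such that, on every data law, every order-$p$ model started at zero satisfies*
   $$L(\theta_T)\le\tfrac12\mathbb E(y-\hat f(x))^2+\iota$$
   *with probability at least $1-2\iota$. Here $\hat f$ is the algorithm's output for a valid sequence of answers. If the algorithm is efficient, the network can be evaluated efficiently.*

2. *Conversely, on any $B_1$-regular network and for $B\ge B_1^C$, some order-$p$ model can be run for $T$ steps using only $TB^C\log(1/\eta)$ threshold queries of degree $p$ and tolerance $\eta^p/B^C$.*

The proof is in Appendix D.

Thus a class of tasks is learnable with polynomially many degree-$p$ queries of inverse-polynomial tolerance if and only if all order-$p$ models learn it in polynomially many steps, on some polynomially regular network at an inverse-polynomial learning rate. In particular, anisotropic Langevin dynamics has the power of quadratic queries. SGD at arbitrarily small learning rates has at least the power of queries of every fixed degree.

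## 6 Discussion

A small learning rate weakens the force exerted by SGD noise only polynomially. The noise can therefore decide whether a feature is learned at all in polynomial time.

Theorem 5.1 gives a computational answer to the question of Corlouer et al. (2026). Within their Langevin model, noise can give a super-polynomial advantage over every method based on approximate population gradients exactly when quadratic queries are super-polynomially stronger than linear ones. This never happens for two-valued labels, because every polynomial in such a label is affine. Nor does it happen for linear teachers, which linear queries already learn.

**Limitations.** We require a polynomial separation of time scales, and the exponents are not optimized. The targets in Section 4 are designed, and the networks in Section 5 are engineered. The results rule out a general Golden Path theorem, but do not contradict the evidence for it on natural data. Theorem 4.2 concerns finite-precision computation, rather than the exact continuous-time SDE.

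**Future directions.** It would be useful to know whether the slow directions created by depth and small initialization produce the same effect in standard architectures. Formula (3) identifies the quantity to measure.

## A Derivation of the slow dynamics

All tensors have bounded order and dimension at most $B$. The usual tensor and polynomial norms therefore agree up to factors $B^C$.

### A.1 Proof of Proposition 3.1

Let $\bar Aq=[(M_1-M_1(w^*))\cdot\nabla q]$. This operator maps $\mathcal P_0$ to itself and is triangular with respect to degree. With $H=\nabla_w^2L(w^*)$, its diagonal blocks are $q\mapsto-Hh\cdot\nabla q$. Their inverses are

$$q\mapsto-\int_0^\infty q(e^{-sH}h)\,ds,$$

which have norm at most $B$ in the supremum norm on the unit ball. There are $3p$ blocks, so $\bar A^{-1}=O(1)$.

Since $A-\bar A=O(\eta)$, a Neumann series shows that $(c,q)\mapsto c-Aq$ is a bijection from $\mathbb R\times\mathcal P_0$ to $\mathcal P$. Its inverse is within $O(\eta)$ of the inverse of $(c,q)\mapsto c-\bar Aq$. This proves (2), the bound on $q$, and

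$$\Lambda(F)=F(w^*)+O(\eta\|[F]\|).\tag{6}$$

By (A1), the inverse is also $O(1)$-Lipschitz in $v$.

For the second family, the same argument gives $[F]=\Lambda^0(F)-A^0q^0$ with $q^0=q_F+O(\eta)$. Apply $\Lambda$ to this identity. Since $\Lambda(1)=1$ and $\Lambda(Aq^0)=0$,

$$\Lambda(F)-\Lambda^0(F)=\Lambda\big((A-A^0)q^0\big).\tag{7}$$

Applying (6) to each term of $A-A^0$ gives (3). ∎

### A.2 Proof of Theorem 3.2

**The fast weights stay close.** Let $h_t=w_t-w^*(v_t)$, and let $T_*$ be the first time that $\|h_t\|>\eta^{1/3}$. Put $k=6p+6$ and $\Delta=h_{t+1}-h_t$. For $t<T_*$, the conditional $L^{2k}$ norm of $\Delta$ is $O(\eta)$. By (A1) and (A2),

$$h_t\cdot\mathbb E_t\Delta\le-\frac{\eta}{2B}\|h_t\|^2+B^C\eta^2\|h_t\|.$$

We use the inequality

$$\|h+\Delta\|^{2k}\le\|h\|^{2k}+2k\|h\|^{2k-2}h\cdot\Delta+C\big(\|h\|^{2k-2}\|\Delta\|^2+\|\Delta\|^{2k}\big).$$

Together with Young's inequality, it gives

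$$\mathbb E_t\|h_{t+1}\|^{2k}\le\Big(1-\frac\eta{2B}\Big)\|h_t\|^{2k}+B^C\eta^{k+1}.$$

Since $h_0=0$, we get $\mathbb E[\|h_t\|^{2k};T_*\ge t]\lesssim\eta^k$. Markov's inequality and a union bound yield $\mathbb P(T_*\le T)\lesssim T\eta^{k/3}\le\eta^{3/2}$.

**The corrector.** Let $F_v(w)=-\nabla R(v)\cdot\nabla_vL(w,v)$, so that $\Lambda_v(F_v)=\nabla R\cdot\mu$. Let $q(w,v)$ be the polynomial in $w-w^*(v)$ given by (2) for $F_v$. Its coefficients are $O(1)$ and $O(1)$-Lipschitz in $v$.

For $t<T_*$, expand $q(w_t+\eta\xi_t,v_t)$ in powers of $\eta$. Terms of order above $p$, and the moment errors allowed in the model, contribute $O(\eta^{p+1})$ in expectation. Replacing a function by its Taylor polynomial costs $O(\|h_t\|^{3p+1})=O(\eta^p)$. Replacing $v_t$ by $v_{t+1}$ costs $O(\gamma)$ in conditional $L^2$. Hence

$$\mathbb E_tq(\theta_{t+1})-q(\theta_t)=\eta\big(\Lambda_{v_t}(F_{v_t})-F_{v_t}(w_t)\big)+O(\eta^{p+1}).$$

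Also, $\mathbb E_tR(v_{t+1})-R(v_t)=\gamma F_{v_t}(w_t)+O(\gamma\eta^p)$. Therefore $Y_t=R(v_t)+(\gamma/\eta)q(\theta_t)$ satisfies

$$\mathbb E_t(Y_{t+1}-Y_t)=\gamma\nabla R(v_t)\cdot\mu(v_t)+O(\gamma\eta^p),\qquad\mathbb E_t(Y_{t+1}-Y_t)^2\lesssim\gamma^2.$$

The drift errors sum to $O(\gamma T\eta^p)=O(\eta^{1/2})$. The martingale part, stopped at $T_*$, has variance $O(\gamma^2T)=O(\eta^{3/2})$. By Doob's inequality it is uniformly $O(\eta^{1/2})$ outside an event of probability $\eta^{1/2}/2$. Finally, $Y_t-R(v_t)=O(\eta^p)$ for $t<T_*$. ∎

## B Proof of Theorem 4.1

Write $\varphi=\varphi_p$, $a=W_2$ and $b=a-1$. Put

$$z=u\cdot x,\qquad z'=\hat v\cdot x,\qquad m=u\cdot\hat v,\qquad e=u-m\hat v.$$

The range of $\eta$ ensures that $\exp(-d/4)\le\eta^p$.

### B.1 Population loss

Let $\varphi_{\rm lin}=\mathbb E[z\varphi(z)]=\omega'\exp(-\omega'^2/2)$. Gaussian integration gives

$$L=L^0+\mathcal H(1)-\mathcal H(m)-\varphi_{\rm lin}\,(aW_1+\varepsilon\hat v)\cdot(u-\hat v),\tag{8}$$

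where

$$L^0=2b^2+\tfrac12\|aW_1+\varepsilon\hat v\|^2,$$

$$\mathcal H(m)=\mathbb E[\varphi(z)\varphi(z')]=\exp(-\omega^2)\cosh(\omega^2m)+\exp(-\omega'^2)\sinh(\omega'^2m).$$

Take $w^*(v)=(-\varepsilon\hat v,1)$. At this point $\nabla L^0=0$. The Hessian of $L^0$ is the quadratic form $(h,b)\mapsto4b^2+\|h-\varepsilon b\hat v\|^2$, which is positive definite uniformly in $d$.

To remove the singularity at $v=0$, take a smooth radial cutoff $\chi(v)\in[0,1]$ that vanishes near $0$ and equals $1$ for $\|v\|\ge\frac12$. Multiply the last two terms of (5), and the first component of $w^*$, by $\chi$. The constant and linear parts of $\varphi$ are exponentially small, so (A1) and (A2) then hold for all $v$ with $B=d^{C_0}$. The moment bound holds on the tube for SGD and for anisotropic Langevin dynamics.

We have $v\cdot\mu(v)=0$ for $\|v\|>\frac12$. On the event of Theorem 3.2 for $R=\chi(v)\|v\|$, induction gives $\|v_t\|=1+O(\eta^{1/2})$. The cutoff is thus never active.

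Differentiating (8) gives

$$\|v\|^2\,\nabla m\cdot\mu=(1-m^2)\mathcal H'(m)-\varepsilon\Lambda(F)+O(\eta^p),\qquad F:=a\,W_1\cdot e.\tag{9}$$

### B.2 Harmonics of the target

Let $y^0=\cos\vartheta_1+\sin\vartheta_2$, where the phases are uniform and independent of each other and of $x$. Put $\psi_j=\varphi^j-\mathbb E(y^0)^j$.

For $j\le p$, the function $\psi_j$ is a trigonometric sum with boundedly many bounded coefficients. Its frequencies are

$$n_1\omega+n_2\omega'=\big(n_1+(p-1)n_2\big)\omega+n_2,\qquad0<|n_1|+|n_2|\le j.$$

The coefficient of $\omega$ vanishes only if $j=p$ and $(n_1,n_2)=\pm(1-p,1)$. These two terms sum to $p2^{1-p}\sin z$. All other frequencies have modulus at least $\omega-p$.

Let $M_1^0=-\nabla_wL^0$. For $j\ge2$, let $M_j^0$ be the gradient moments with $y$ replaced by $y^0$. This family is equivariant under orthogonal maps of $W_1$ that fix $\hat v$. Reflection along $e$ changes the sign of $F$, so uniqueness in (2) gives $\Lambda^0(F)=0$.

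By (8), $\delta_1\lesssim\eta^p$. For $j\ge2$, the Taylor coefficients of $M_j-M_j^0$ are sums of terms

$$\mathbb E[\psi_k(z)\varphi(z')^lP(x)],\qquad k+l\le j,$$

where $P$ is a polynomial of bounded degree with $O(1)$ coefficients.

Consider a frequency $\lambda$ of $\psi_k$ with $|\lambda|\ge\omega-p$, and a frequency $\lambda'$ of $\varphi^l$. Their contribution is $O(\exp(-\|\lambda u+\lambda'\hat v\|^2/2))$. Either $|\lambda'|\le p$ or $|\lambda'|\ge\omega-p$, and

$$\|\lambda u+\lambda'\hat v\|^2\ge(|\lambda|-|\lambda'|)^2+2|\lambda\lambda'|(1-|m|).$$

For $m\ge-\frac12$, each such contribution is therefore $O(\delta)$, where

$$\delta=\mathcal E^{1-2p/\omega}+\eta^p,\qquad\mathcal E=\exp(-d(1-m)).$$

Hence $\delta_j\lesssim\delta$ for $2\le j<p$, and

$$(M_p-M_p^0)(w^*)=p2^{1-p}\,\mathbb E\big[\sin z\,(\nabla_wf)^{\otimes p}\big]+O(\delta),\qquad\nabla_wf(w^*)=(x,2-\varepsilon z').$$

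Let $q^{(p)}$ be the homogeneous part of $q_F$ of degree $p$. Formula (3) becomes

$$\Lambda(F)=\eta^{p-1}p2^{1-p}\,\mathbb E\big[\sin z\;q^{(p)}(x,2-\varepsilon z')\big]+O(\eta^p+\eta\delta).\tag{10}$$

### B.3 The corrector is nonzero at every order

Put $g=W_1\cdot\hat v+\varepsilon$ and $s=\|W_1\|^2-(W_1\cdot\hat v)^2$. Then

$$L^0=2b^2+\tfrac12(ag-\varepsilon b)^2+\tfrac12a^2s.$$

We have $q_F=[(W_1\cdot e)\,I(b,g,s)]$, provided that the formal power series $I$ solves

$$a^2(I+2s\,\partial_sI)+a(ag-\varepsilon b)\,\partial_gI+\big(4b+(ag-\varepsilon b)(g-\varepsilon)+as\big)\partial_bI=a.\tag{11}$$

Give $b,g,s$ the weights $1,1,2$. The part of the operator in (11) that preserves weight is

$$1+2s\partial_s+(g-\varepsilon b)\partial_g+\big((4+\varepsilon^2)b-\varepsilon g\big)\partial_b.$$

Its eigenvalues are positive, because the Hessian of $L^0$ is positive definite. All other terms raise the weight. So (11) has a unique solution. Its coefficients are independent of $d$, and are rational in $\varepsilon$ without real poles.

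Define $J_p(\varepsilon)$ to be

- the coefficient of $s^i$ in $I$, if $p=2i+1$;
- twice the coefficient of $bs^i$ in $I$, if $p=2i+2$.

The symmetry $(g,\varepsilon)\mapsto(-g,-\varepsilon)$ shows that $J_p$ is even. The coefficients of $b$, $g$ and $s$ in (11) give

$$(5+\varepsilon^2)I_b-\varepsilon I_g=-1,\qquad 2I_g=\varepsilon I_b,\qquad 3I_s=-I_b,$$

which yield the stated formulas for $J_2$ and $J_3$.

We claim that $J_p(0)\ne0$ for every $p$. At $\varepsilon=0$ and $g=0$, equation (11) reads

$$a^2(I+2s\partial_sI)+(4b+as)\partial_bI=a.$$

The recursion for the coefficient of $b^ls^i$ divides by the odd number $1+2i+4l$. All coefficients thus have odd denominators, and we may reduce modulo $2$.

The reduced equation is $a^2I+as\,\partial_bI=a$. It has a unique solution in $\mathbb F_2[[b,s]]$, because its operator is the identity plus terms that raise the weight. Substitution shows that this solution is

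$$I=\frac a{a^2+s}=\frac{1+b}{1+b^2+s}.$$

Its coefficients of $s^i$ and $bs^i$ all equal $1$. The corresponding rational coefficients are therefore nonzero, which proves the claim.

### B.4 The drift points towards the teacher

We can write $q^{(p)}(x,2-\varepsilon z')=(e\cdot x)P(z',s)$, where now $s=\|x\|^2-z'^2$. The polynomial $P$ does not depend on $d$ and has degree at most $i$ in $s$. Its coefficient of $s^i$ is $J_p(\varepsilon)$ plus a multiple of $z'$.

Along $e$ we have $\partial_ez=1-m^2$, $\partial_ez'=0$ and $\partial_es=2e\cdot x$. Repeated Gaussian integration by parts gives

$$\mathbb E[\sin z\,(e\cdot x)P]=(1-m^2)\sum_{l\ge0}\mathbb E\big[\cos z\,(2\partial_s)^lP\big].$$

Now $s/d\to1$ in every $L^k$, and $\mathbb E[z'\cos z]=0$. So the right side equals

$$(1-m^2)\,d^i\big(J_p(\varepsilon)\,\mathbb E\cos z+o(1)\big),$$

uniformly in $m$, where $\mathbb E\cos z>0$.

For $m\ge-\frac12$ we have $\mathcal H'(m)\ge\mathcal E-\eta^p$. For large $d$ we also have

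$$\mathcal E^{1-2p/\omega}\le(\mathcal E+\eta^{p-1})^{1-2p/\omega}\le\eta^{-1/2}(\mathcal E+\eta^{p-1}).$$

Insert these estimates in (9) and (10), and use $\varepsilon J_p(\varepsilon)<0$. For a constant $c>0$,

$$\|v\|^2\,\nabla m\cdot\mu\ge(\mathcal E+\eta^{p-1})\big(c(1-m^2)-d^C\eta^{1/2}\big).$$

Consequently, for $\frac12<\|v\|\le2$,

$$\nabla m\cdot\mu\ge\eta^{p-2/3}\qquad\text{whenever }-\tfrac12\le m\le1-\eta^{1/4}.\tag{12}$$

### B.5 Proof of part 1

With probability at least $1-\exp(-d/32)\ge1-\eta$, we have $m_0\ge-\frac14$. Apply Theorem 3.2 a second time, with $R=\chi(v)m$.

Suppose that $m_s\ge-\frac12$ for all $s<t$. There are two cases.

- If $m_s>1-\eta^{1/4}$ for some $s\le t$, subtract (4) at the last such time from (4) at time $t$. The first summand is $O(\gamma)$, and the others are positive by (12). Hence $m_t\ge1-2\eta^{1/4}$.
- Otherwise, (4) and (12) give $m_t\ge m_0+\gamma t\eta^{p-2/3}-B^C\eta^{1/2}$.

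In both cases $m_t\ge-\frac12$, so the dichotomy holds for all $t\le T$. The second case is impossible at $t=T$, because $\gamma T\eta^{p-2/3}\ge\frac12\eta^{-1/6}$.

Thus $m_T\ge1-2\eta^{1/4}$. Since also $\|w_T-w^*(v_T)\|\le\eta^{1/3}$, formula (8) gives $L(\theta_T)\le d^C\eta^{1/4}\le\eta^{1/5}$. The total failure probability is at most $3\eta^{1/2}$. ∎

### B.6 Proof of part 2

With the stated probability, $|m_0|\le\frac14$. Then $|m|\le\frac12$ on a ball of small constant radius about $\theta_0$, contained in the tube. Completing the square in (8) shows that $L\ge\mathcal H(1)-\exp(-d/3)$ on this ball. Also, $L(\theta_0)\le\mathcal H(1)+\exp(-d/3)$.

The gradient flow is $\dot w=-\nabla_wL$, $\dot v=-(\gamma/\eta)\nabla_vL$. It satisfies $\|\dot\theta\|^2\le-\dot L$. By Cauchy–Schwarz, until it leaves the ball,

$$\|\theta(t)-\theta_0\|^2\le t\,\big(L(\theta_0)-L(\theta(t))\big)\le2t\exp(-d/3).$$

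It therefore remains in the ball for $t\le\exp(d/4)$.

For gradient descent, each step has size $O(\eta)$, and the descent lemma gives $\|\theta_{t+1}-\theta_t\|^2\le2\eta(L(\theta_t)-L(\theta_{t+1}))$. Summing shows in the same way that it cannot leave the ball of half the radius within $\exp(d/4)$ steps. Since $\mathcal H(1)\ge1$, the loss stays above $0.99$. ∎

## C Proof of Theorem 4.2

For $j<p$, let $\psi_{j,u}(x)=\psi_j(u\cdot x)$. By Appendix B.2, all frequencies of $\psi_j$ have modulus at least $\omega-p$. So if $|u\cdot u'|\le\frac12$, the $L^2$ inner product satisfies

$$|\langle\psi_{j,u},\psi_{j,u'}\rangle|\le Ce^{-(\omega-p)^2/2}.$$

For independent uniform $u,u'$, the event $|u\cdot u'|>\frac12$ has probability at most $2e^{-d/8}$. The operator $\mathbb E_u[\psi_{j,u}\otimes\psi_{j,u}]$ has squared Hilbert–Schmidt norm $\mathbb E\langle\psi_{j,u},\psi_{j,u'}\rangle^2\le Ce^{-d/8}$. Hence, for every $G\in L^2$,

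$$\mathbb E_u\langle\psi_{j,u},G\rangle^2\le Ce^{-d/16}\|G\|^2.\tag{13}$$

Let $\mathbb P_u$ be the law of the procedure's run on the true data, and $\mathbb P_0$ its law with the independent labels $y^0$. The two expectations of a query differ by $\sum_j\langle\psi_{j,u},G_j\rangle$. Under $\mathbb P_0$ the queries are independent of $u$. The chain rule for relative entropy and (13) give

$$\mathbb E_u\,\mathrm{KL}(\mathbb P_0\|\mathbb P_u)\le CN\tau^{-2}e^{-d/16}.$$

By Pinsker's inequality, the average total variation distance is at most $C\sqrt N\tau^{-1}e^{-d/32}$.

Finally, $\psi_1=\varphi$ and $\|\varphi\|^2\ge1$. A predictor $\hat f$ with loss at most $0.49$ must therefore satisfy $\langle\psi_{1,u},\hat f/\|\hat f\|\rangle^2\ge0.02$. Under $\mathbb P_0$, this has probability at most $Ce^{-d/16}$, by (13) and Markov's inequality. Adding the total variation bound proves the theorem. ∎

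## D Proof of Theorem 5.1

### D.1 The noise force can be any statistic of degree $p$

Let $\beta$ be smooth and nondecreasing, equal to the identity on $[-5,5]$, and constant on each side of $[-6,6]$.

**Lemma D.1.** *Let $f_0(v;x)$ be a $B_0$-regular network with loss $L_0$. For each coordinate $v_k$, let $Q_k(v;x,y)$ have degree at most $p$ in $y$ and $B_0$-regular coefficients. Let $1/B_0\le\iota\le1$ and $0<\kappa\le B_0^{-C}$. There is a $B_0^C$-regular network, satisfying (A1) and (A2) with $w^*=0$ and $B=B_0^C$, such that $L\le L_0+\iota^2/2+O(\|w\|^2)$ on the tube and, for $\eta\le B_0^{-C}$,*

$$\mu_k(v)=-\partial_kL_0(v)+\lambda\Big(\beta'(v_k)\,\mathbb EQ_k+O(\kappa+\sqrt\eta)\Big),\qquad\lambda=\frac{\kappa^{p+1}\eta^{p-1}}{pK}.$$

*Here $K=B_0^C$, and $O(\cdot)$ hides only powers of $B_0$.*

**Proof.**

*Construction.* With each sample, draw independent uniform signs $s_{k,1},\dots,s_{k,p}$ for each $k$. Also draw $\nu$ uniformly from $p+1$ equally spaced points running from $-\iota$ to $\iota$. Put $\sigma^2=\mathbb E\nu^2$ and $r_0=y-f_0-\nu$.

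As $\nu$ varies, the polynomials $y\mapsto r_0^p$ form a basis of the polynomials of degree at most $p$. We can therefore write

$$Q_k=-K\,\mathbb E_\nu[r_0^p\,G_k(v;x,\nu)],$$

where $|G_k|\le\frac12$ and $G_k$ has $O(1)$ derivatives in $v$. Define the features

$$\psi_{k,i}=s_{k,i}\quad(i<p),\qquad\psi_{k,p}=G_k\,s_{k,1}\cdots s_{k,p-1}+\sqrt{1-G_k^2}\;s_{k,p}.$$

Condition on $(x,y,\nu)$. The features have mean zero and variance one, and different blocks $k$ are independent. A monomial in one block has mean zero unless its $p$ exponents all have the same parity. The product $\psi_{k,1}\cdots\psi_{k,p}$ has mean $G_k$.

Let $\Pi_k(w)=w_{k,1}\cdots w_{k,p}$ and $S(w)=\sum_k\beta(v_k)\Pi_k(w)$. The network is

$$f=f_0+\kappa\,w\cdot\psi+\nu\big(1+\tfrac12\|w\|^2+\kappa S(w)\big).$$

Applying $\beta$ to each coordinate of $w$ makes it regular and changes nothing on the tube. There,

$$L=L_0+\frac{\sigma^2}2\Big(1+\tfrac12\|w\|^2+\kappa S\Big)^2+\frac{\kappa^2}2\|w\|^2+\mathbf 1_{p=2}\,\kappa^2\sum_k\Pi_k\,\mathbb EG_k.\tag{14}$$

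This gives (A2) and the bound on $L$. Regularity gives (A1).

*Rescaling.* Put $w=\kappa\sqrt\eta\,z$. One SGD step changes $z$ by

$$\Delta z=r\big(\sqrt\eta\,\psi+\eta\nu z+\kappa^{p-1}\eta^{p/2}\nu\nabla S(z)\big),$$

where the residual is

$$r=r_0-\kappa^2\big(\sqrt\eta\,z\cdot\psi+\tfrac12\eta\nu\|z\|^2+\kappa^{p-1}\eta^{p/2}\nu S(z)\big).$$

Truncation commutes with rescaling, so $\eta Aq=\sum_{j\le p}[\mathbb E\langle\Delta z^{\otimes j},\nabla_z^jq\rangle]/j!$. From now on we measure polynomials by their coefficients in $z$.

Expand this expression into monomials. Let $A^0$ keep the terms that contain neither $S$ nor $\nabla S$, and in which every feature has an even exponent. Then $A^0$ commutes with each sign change $z_{k,i}\mapsto-z_{k,i}$, and

$$A^0=-\sigma^2z\cdot\nabla+\tfrac12\mathbb E[r_0^2]\sum_{k,i}\partial_{k,i}^2+O(\kappa+\sqrt\eta).$$

Any other nonzero term of $\eta A$ contains $S$ or $\nabla S$, or contains all $p$ features of one block. In the first case it is $O(\kappa\eta^{p/2})$. In the second case each feature carries a factor $\sqrt\eta$, and a further factor $\kappa^2$ if it comes from $r$. Hence

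$$A-A^0=\eta^{p/2-1}\Big(\sum_k\mathbb E[r_0^pG_k]\,\partial_{k,1}\cdots\partial_{k,p}+O(\kappa+\sqrt\eta)\Big).$$

*The drift.* Up to $O(\kappa+\sqrt\eta)$, both $A$ and $A^0$ equal $-\sigma^2z\cdot\nabla$ plus an $O(1)$ operator that lowers degree. Triangular inversion and a Neumann series, as in Appendix A.1, show that their solution maps in (2) have norm $O(1)$ in these coordinates.

For $F=\Pi_k(z)$, symmetry gives $\Lambda^0(F)=0$. Since $\Pi_k$ is harmonic, its corrector is $q^0=\Pi_k/(p\sigma^2)+O(\kappa+\sqrt\eta)$. Identity (7) gives

$$\Lambda(\Pi_k(z))=\eta^{p/2-1}\Big(\frac{\mathbb E[r_0^pG_k]}{p\sigma^2}+O(\kappa+\sqrt\eta)\Big).$$

The same identity gives $\Lambda(\Pi_k(z)\|z\|^2)=O(\eta^{p/2-1})$. We also have $\Lambda(\Pi_k(z)S(z))=O(1)$.

Differentiate (14) in $v_k$, substitute $w=\kappa\sqrt\eta\,z$, and apply these three estimates. The result is

$$\mu_k=-\partial_kL_0-\kappa^{p+1}\eta^{p-1}\Big(\tfrac1p\beta'(v_k)\,\mathbb E[r_0^pG_k]+O(\kappa+\sqrt\eta)\Big).$$

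This is the claimed formula. ∎

### D.2 Proof of part 1

**The answers.** Fix the algorithm's random coins. Let $\tilde Q_k(\alpha_1,\dots,\alpha_{k-1};x,y)$ be its $k$-th query after the answers $\alpha_1,\dots,\alpha_{k-1}$. Draw $\vartheta_k$ independently and uniformly from $[-\tau,\tau]$, and define the valid answers $\alpha_k=\operatorname{sign}(\mathbb E\tilde Q_k-\vartheta_k)$ recursively. With probability at least $1-\iota$,

$$|\mathbb E\tilde Q_k-\vartheta_k|\ge g:=\iota\tau/N\qquad\text{for all }k.$$

**The network.** Let $\rho$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For $v\in\mathbb R^{N+1}$ define the gates $\Gamma_k=\prod_{j<k}\rho(|v_j|-1)$. Set

$$Q_k=\Gamma_k\big(\tilde Q_k(\operatorname{sign}v_{<k};x,y)-\vartheta_k\big)\quad(k\le N),\qquad Q_{N+1}=\Gamma_{N+1},$$

$$f_0=\rho(v_{N+1})\,\hat f(\operatorname{sign}v_{\le N};x)\prod_{j\le N}\rho(2|v_j|).$$

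The signs are locally constant on the supports of their prefactors. So $f_0$ and the coefficients of $Q_k$ are $B_0$-regular for some $B_0=\mathrm{poly}(N,1/\tau,1/\iota)$. They can be evaluated by running the algorithm.

Apply Lemma D.1, and take $T=\lceil5(N+1)/(g\lambda\gamma)\rceil$. Let $\iota'$ be a small constant multiple of $\iota$. Choose first $\kappa$, and then $\eta$, to be sufficiently small inverse polynomials. Since $\lambda\gamma$ is proportional to $\eta^{2p}$, we have $T\le\eta^{-2p-1/2}$.

Apply Theorem 3.2 to each coordinate of $v$. With probability at least $1-\iota$, we have $|v_k(t)-V_k(t)|\le\iota'$ for all $k$ and $t\le T$, where

$$V_k(t)=\gamma\sum_{s<t}\big(-\partial_kL_0+\lambda\beta'(v_k)\,\mathbb EQ_k\big)(v(s)).$$

**The weights record the answers.** We prove two statements together by induction on time.

- (a) For $k\le N$, each increment of $V_k$ is zero or has sign $\alpha_k$.
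- (b) For $k\le N+1$, $V_k$ remains zero until the first time that $\Gamma_k>0$.

Suppose they hold up to time $t$. If $\Gamma_k>0$ at some time up to $t$, then (a) implies that $|v_j(t)|>1$ and $\operatorname{sign}v_j(t)=\alpha_j$ for all $j<k$. Every active query is therefore the correct one.

If $v_{N+1}(t)\le1$, then $\nabla L_0=0$. Otherwise (b) shows that $\Gamma_{N+1}$ was positive earlier. Then $|v_j(t)|>1$ and $\partial_jL_0=0$ for all $j\le N$. In either case, (a) and (b) extend to time $t+1$.

Once $|V_j|\ge4$ for all $j<k$, we have $\Gamma_k=1$. For $k\le N$, the quantity $|V_k|$ then grows by at least $g\lambda\gamma$ per step until it reaches $4$. So all gates equal $1$ with at least $5/(\lambda\gamma)$ steps remaining.

**The output switches on.** Let $\rho^*$ minimize the convex function $\mathcal L(r)=\frac12\mathbb E(y-r\hat f)^2$ on $[0,1]$. Let $v^*=\max\{r\le2:\rho(r)\le\rho^*\}$, which lies in $[1,2]$.

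The increments of $V_{N+1}$ are $O(\gamma)$, and are nonnegative whenever $v_{N+1}\le v^*$. After the gates open, they are at least $\lambda\gamma$ whenever $-5\le v_{N+1}\le v^*$. Considering the last time that $v_{N+1}>v^*$, as in Appendix B.5, gives $v_{N+1}\ge-1$ throughout and $v_{N+1}(T)\ge v^*-3\iota'$.

The function $\mathcal L$ is Lipschitz on $[0,1]$ and nondecreasing on $[\rho^*,1]$. Hence $L_0(v(T))\le\mathcal L(1)+C\iota'$. Lemma D.1 and the bound $\|w_T\|\le\eta^{1/3}$ now give $L(\theta_T)\le\mathcal L(1)+\iota$. ∎

### D.3 Proof of part 2

At each step, estimate $\nabla_vL,M_1,\dots,M_p$ to accuracy $\eta^p/2$. There are at most $B^C$ entries, and each is the expectation of a degree-$p$ query bounded by $B^C$. Bisection thus meets the stated query bounds.

Next choose a law for $(\xi,\zeta)$, supported in the ball of radius $B$, such that $-\mathbb E\zeta$ and $\mathbb E\xi^{\otimes j}$ are within $\eta^p/2$ of these estimates. Such a law exists, because the true law of $-\nabla\ell$ is one. The choice can be made as a function of the estimates alone. Sampling the update from this law defines an order-$p$ model. ∎
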